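\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}[proposition]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\br}{\mathbb R}
\newcommand{\bc}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Consistency for Covariance Matrix\\
Estimation from Noisy Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cryo-electron microscopy (cryo-EM) records one noisy 2D projection of each of
many copies of a molecule. When the copies differ in shape, their variability
can be described by a 3D covariance matrix. Katsevich, Katsevich, and Singer
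introduced a least-squares estimator of a covariance matrix from noisy
projections and proved that its expected error from $n$ samples is
$O(Q(\log n)/\sqrt n)$, where $Q$ is a polynomial bounding the growth of the
moments of the signal and the noise. Their proof uses the matrix Bernstein
inequality and a theorem of Rudelson. We give a one-page proof from an
elementary deterministic inequality and the formula for the variance of an
average. It needs no concentration inequality and no conditioning on good
events. It also removes the logarithmic factor, uses only four moments of the
signal and the noise, and allows unbounded projection matrices. Consistency in
the cryo-EM case follows because any two frequencies lie on a central plane.
\end{abstract}

\noindent\textbf{Key words.} Covariance matrix estimation, least squares,
consistency, cryo-electron microscopy, heterogeneity

\smallskip
\noindent\textbf{AMS subject classifications.} 62H12, 62F12, 92C55

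\section{Introduction}

\subsection{Estimating a covariance matrix from projections}

The sample covariance matrix can be formed only when every sample is seen in
full. Katsevich, Katsevich, and Singer \cite{KKS} asked what can be done when
each sample is seen through its own linear map and in noise.

\begin{problem}\label{prob}
A signal $X\in\bc^p$, a matrix $P\in\bc^{q\times p}$, and a noise vector
$E\in\bc^q$ are random and independent. The signal has mean $\mu_0$ and
covariance $\Sigma_0$. The noise has mean zero and known covariance
$\sigma^2\Id_q$. Put
\begin{equation}\label{model}
I=PX+E.
\end{equation}
Estimate $\mu_0$ and $\Sigma_0$ from $n$ independent copies $(I_s,P_s)$ of
$(I,P)$.
\end{problem}

We write $|\cdot|$ for the square root of the sum of the squared moduli of the
entries of a vector or matrix, and $\norm{\cdot}$ for the operator norm. A
linear operator on $\bc^{p\times p}$ is treated as a $p^2\times p^2$ matrix. In
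all cases $\norm{M}\le |M|$. The conjugate transpose of $M$ is $M^H$, and
$|uv^H|=|u||v|$ for vectors $u,v$.

The main theoretical result of \cite{KKS} (Propositions 2.1 and 2.2 there)
concerns least-squares estimators $\mu_n,\Sigma_n$ and two operators $A,L$
determined by the law of $P$. All four are defined in Section~\ref{estimators}.
Let $p,q$ be fixed and let $\norm P$ be bounded almost surely. The result
states that if $A$ is invertible, then
\begin{equation}\label{old_mu}
\E|\mu_n-\mu_0|=O(1/\sqrt n).
\end{equation}
If $L$ is also invertible, and a nonzero polynomial $Q$ satisfies
$(\E|X-\mu_0|^j)^{1/j}\le Q(j)$ and $(\E|E|^j)^{1/j}\le Q(j)$ for every
$j\in\mathbb N$, then
\begin{equation}\label{old_Sigma}
\E\norm{\Sigma_n-\Sigma_0}=O\big(Q(\log n)/\sqrt n\big).
\end{equation}
Our aim is a simpler proof of these bounds for the same estimators.

\subsection{Heterogeneity in cryo-electron microscopy}

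In the motivating application, $X$ encodes the 3D structure of a molecule, $P$
is a tomographic projection at a known random orientation, and $I$ is the
recorded image. If the molecule has finitely many conformations, the range of
$\Sigma_0$ is spanned by their differences. An estimate of $\Sigma_0$ thus
reduces the search for the conformations to a space of low dimension
\cite{KKS,AS}.

\subsection{Previous work}

\subsubsection{Work on Problem \ref{prob}}

Each estimator solves a random linear system and is set to zero when that
system is nearly singular. The proof in \cite[Appendix B]{KKS} first applies
the matrix Bernstein inequality \cite{Tropp} to both systems, to show that this
cutoff is rarely triggered. It then conditions on the good events and splits
the covariance error into four parts. The principal part is controlled by a
variant of Rudelson's theorem \cite{Rudelson}. That theorem involves a moment
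of order $\log n$, which is the source of $Q$ in \eqref{old_Sigma}.

We are not aware of another proof of \eqref{old_Sigma}. And\'en and Singer
\cite{AS} made the estimator fast to compute. Dobriban, Leeb, and Singer
\cite{DLS} studied a high-dimensional spiked model in which the matrices
$P_s^HP_s$ commute. Closer to our subject, Botosaru and Powell \cite{BP} proved
consistency and asymptotic normality for minimum-distance estimators of moments
of any order in a closely related random coefficient model. Limit theorems of
that kind do not by themselves bound the expected error.

\subsubsection{Work on inverses with a cutoff}

Similar cutoffs are common in inverse problems with a noisy operator
\cite{HR,CJ} and in regression with random design \cite{BS}. In those papers,
too, the analysis separates good and bad events and estimates the probability
of the latter. For scalars, Neumann \cite{Neumann} gave a mean-square bound for
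a thresholded reciprocal, which is a relative of the inequality used here.

\subsection{Our contribution}

We observe that the probability of the cutoff never has to be estimated. Let
$S$ be any approximation of an invertible operator $T$, and let $S^\sharp$ be
its inverse with the cutoff of \cite{KKS}. Then, whether or not the cutoff is
triggered,
\begin{equation}\label{key}
|S^\sharp y-x|\le 2\norm{T^{-1}}\,\big(|y-Tx|+\norm{S-T}\,|x|\big)
\qquad\text{for all }x,y.
\end{equation}
For every data set, this bounds the errors of both estimators in terms of
sample averages. We measure the averages in the Euclidean norm $|\cdot|$, so a
variance computation finishes the proof. No result on random matrices is used.

The ingredients are standard, and several appear in \cite{KKS}: the variance
computation for the mean, the expansion of the covariance equation about
$\mu_0$ with Cauchy--Schwarz for the cross term, and the fact that the cutoff
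is triggered only when $S$ is far from $T$. The simplification comes from using
this last fact as a pointwise bound, and from treating the covariance by the
same variance computation as the mean.

Section~\ref{general} defines the estimators and states the results.
Section~\ref{cryo} checks their hypotheses for cryo-EM, and
Section~\ref{discussion} discusses the scope of the method. The whole
consistency proof is in Appendix~\ref{proofs}.

\section{The estimators for Problem \ref{prob}}\label{general}

\subsection{Defining the estimators}\label{estimators}

Let $G=P^HP$ and $G_s=P_s^HP_s$. Fitting the first two conditional moments of
$I$ by least squares leads to the equations $A_n\mu=b_n$ and $L_n\Sigma=B_n$,
where
\begin{align}
A_n&=\frac1n\sum_{s=1}^nG_s,
& b_n&=\frac1n\sum_{s=1}^nP_s^HI_s,\label{mean_system}\\
L_n\Sigma&=\frac1n\sum_{s=1}^nG_s\Sigma G_s,
& B_n&=\frac1n\sum_{s=1}^nP_s^H(I_s-P_s\mu_n)(I_s-P_s\mu_n)^HP_s
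-\sigma^2A_n.\label{cov_system}
\end{align}
The population versions of $A_n$ and $L_n$ are given by $A=\E G$ and
$L\Sigma=\E[G\Sigma G]$.

Given an invertible operator $T$ on a finite-dimensional Hilbert space, define
the \emph{cutoff inverse} of an operator $S$ relative to $T$ by
\begin{equation}\label{cutoff}
S^\sharp=
\begin{cases}
S^{-1}&\text{if $S$ is invertible and }\norm{S^{-1}}\le2\norm{T^{-1}},\\
0&\text{otherwise.}
\end{cases}
\end{equation}
The estimators of \cite{KKS} are
\begin{equation}\label{est}
\mu_n=A_n^\sharp b_n,\qquad \Sigma_n=L_n^\sharp B_n,
\end{equation}
with the cutoffs taken relative to $A$ and $L$, respectively. Both are computed
from the same $n$ observations.

\subsection{Consistency of $\mu_n$ and $\Sigma_n$}

In the next two statements the laws of $X,P,E$, and hence $p$ and $q$, are
fixed.

\begin{proposition}\label{mu_main}
If $\E|P|^4<\infty$ and $A$ is invertible, then
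\[
\E|\mu_n-\mu_0|^2=O(1/n).
\]
\end{proposition}

\begin{proposition}\label{Sigma_main}
If $\E|P|^8$, $\E|X|^4$, and $\E|E|^4$ are finite and $A$ and $L$ are
invertible, then
\[
\E|\Sigma_n-\Sigma_0|=O(1/\sqrt n).
\]
\end{proposition}

Appendix~\ref{proofs} proves both bounds for every $n\ge1$, with explicit
constants. Consistency follows by Markov's inequality.

\begin{remark}
These propositions contain \eqref{old_mu} and \eqref{old_Sigma}. Their
hypotheses are weaker, and the first gives \eqref{old_mu} by Cauchy--Schwarz.
The second gives \eqref{old_Sigma} because $\norm{\cdot}\le|\cdot|$ and because
$Q$ has a positive leading coefficient, so that $Q(\log n)$ is eventually
bounded below by a positive constant.\footnote{The condition $Q\not\equiv0$ is
tacit in \cite{KKS}. It matters only for constant $X$ and $E$, and it cannot be
dropped. Take $p=q=1$, $X=1$, $E=0$, and $G=0,1,10$ with probabilities
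$0.01,0.98,0.01$. For each $n\ge20$, with positive probability between $1\%$
and $5\%$ of the $G_s$ equal $10$ and the others vanish. Then $A_n<A/2$ and
$L_n\ge L/2$, so $\mu_n=0$ and $\Sigma_n=1\ne\Sigma_0$.}
The order $1/\sqrt n$ cannot be improved: for $p=q=1$, $P=1$, $E=0$, and real
standard normal $X$, the variable $n\Sigma_n$ has the $\chi^2_{n-1}$ law.
\end{remark}

\section{Consistency in the cryo-EM heterogeneity problem}\label{cryo}

\subsection{The discrete model}

We use the Fourier-domain model of \cite[Section 3.2]{KKS} and, as is done
there, neglect the error made in passing from pixels to this model. Volumes are
expanded in linearly independent functions $h_1,\dots,h_p$ on $\br^3$, and
images in $L^2$-orthonormal functions $g_1,\dots,g_q$ on $\br^2$. All these
functions are continuous and compactly supported. We collect their values in
row vectors $h(\xi)$ and $g(x)$.

Projection at the orientation $R\in SO(3)$ restricts a Fourier volume to a
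central plane. The image space is assumed to contain all such restrictions, so
the projection matrix $P(R)$ is defined by
\begin{equation}\label{slice}
h\big(R^T(x_1,x_2,0)^T\big)=g(x)P(R),\qquad x\in\br^2.
\end{equation}
The heterogeneity problem is the case of \eqref{model} in which $P=P(R)$ for a
random rotation $R$, the signal takes finitely many values, and the noise is
Gaussian.

\subsection{Invertibility of $A$ and $L$}

For uniform $R$, the operator $L$ is analyzed in \cite{KKS} by computing a
singular kernel. That computation gives an explicit lower bound on the
eigenvalues, which is more than consistency requires. It is enough to use the
geometric fact, pointed out in \cite{KKS}, that any two points of $\br^3$ lie
on a central plane. (Compare the support condition in \cite[Theorem 1]{BP}.)

\begin{proposition}\label{cryo_main}
Suppose the law of $R$ has full support in $SO(3)$, as the uniform law does.
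Then $A$ and $L$ are invertible, and in the heterogeneity problem $\mu_n$ and
$\Sigma_n$ have expected error $O(1/\sqrt n)$.
\end{proposition}

\begin{proof}
By orthonormality, $P(R)=\int g(x)^Hh(R^T(x_1,x_2,0)^T)\,dx$. Hence $P(R)$ is
continuous, and therefore bounded, on $SO(3)$. If $L\Sigma=0$, then
\[
\E|P\Sigma P^H|^2=\operatorname{tr}\big(\Sigma^H(L\Sigma)\big)=0,
\]
so $P(R)\Sigma P(R)^H=0$ for every $R$, by continuity and full support. Given
$\xi,\eta\in\br^3$, choose $R$ whose central plane contains both, and let $x,y$
be their coordinates in that plane. By \eqref{slice},
\[
h(\xi)\,\Sigma\,h(\eta)^H=g(x)\,P(R)\Sigma P(R)^H\,g(y)^H=0.
\]
The vectors $h(\xi)$ span $\bc^p$ because the $h_j$ are linearly independent.
Thus $\Sigma=0$, and $L$ is invertible. If $Au=0$, then $\E|Pu|^2=u^HAu=0$, so
$L(uu^H)=0$ and $u=0$. Thus $A$ is invertible as well. All moments of $X,P,E$
are finite, and Propositions~\ref{mu_main} and \ref{Sigma_main} apply.
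\end{proof}

\section{Discussion}\label{discussion}

We have derived the consistency results of \cite{KKS} from the single
inequality \eqref{key}. The choice of the factor $2$ in \eqref{cutoff} is not
essential. With a factor $\alpha>1$, the same proof gives \eqref{key} with
$\max\{\alpha,\alpha/(\alpha-1)\}$ in place of $2$, and only the constants
change.

The method is designed for fixed dimensions, as is the original theorem. It
does not show that the cutoff has exponentially small probability, an
intermediate result of \cite{KKS} that the theorem turns out not to need. Nor
do we claim that our constants are sharp in $p$ and $q$. The questions raised
in \cite{KKS} about the spectrum of $\Sigma_n$ when $p$ grows with $n$ are not
addressed here.

\appendix
\section{Proof of consistency of $\mu_n$ and $\Sigma_n$}\label{proofs}

We begin with the deterministic inequality.

\begin{lemma}\label{lem}
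With $S$, $T$, and $S^\sharp$ as in \eqref{cutoff}, all vectors $x,y$ satisfy
\[
|S^\sharp y-x|\le 2\norm{T^{-1}}\,\big(|y-Tx|+\norm{S-T}\,|x|\big).
\]
\end{lemma}

\begin{proof}
Put $\kappa=2\norm{T^{-1}}$. If $S$ is invertible and $\norm{S^{-1}}\le\kappa$,
use
\[
S^{-1}y-x=S^{-1}\big((y-Tx)+(T-S)x\big).
\]
Otherwise some unit vector $u$ has $|Su|<1/\kappa$, whereas $|Tu|\ge2/\kappa$.
Then $\kappa\norm{S-T}>1$, and so
$|S^\sharp y-x|=|x|\le\kappa\norm{S-T}\,|x|$.
\end{proof}

For a random vector or matrix $Y$, let $[Y]_j=(\E|Y|^j)^{1/j}$, and let
$\bar Y$ be the average of its $n$ independent copies $Y_s$. When
$\E|\bar Y-\E Y|^2$ is expanded, the cross terms vanish, so
\begin{equation}\label{variance}
[\bar Y-\E Y]_2=\frac{[Y-\E Y]_2}{\sqrt n}\le\frac{[Y]_2}{\sqrt n}.
\end{equation}
Besides $G=P^HP$, we use the backprojected residual
\begin{equation}\label{V}
V=P^H(I-P\mu_0)=G(X-\mu_0)+P^HE.
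\end{equation}
By independence and $|G|\le|P|^2$, both $[G]_j$ and $[V]_j$ are finite when
$[P]_{2j}$, $[X]_j$, and $[E]_j$ are. This holds with $j=2$ in
Proposition~\ref{mu_main} and with $j=4$ in Proposition~\ref{Sigma_main}.
Finally, let $d=\mu_n-\mu_0$.

\begin{proof}[Proof of Proposition \ref{mu_main}]
Lemma~\ref{lem} gives
\[
|d|\le2\norm{A^{-1}}\,\big(|b_n-A\mu_0|+|A_n-A|\,|\mu_0|\big).
\]
Here $b_n$ averages copies of $P^HI=V+G\mu_0$, which has mean $A\mu_0$, and
$A_n$ averages copies of $G$, which has mean $A$. By the triangle inequality
for $[\,\cdot\,]_2$ and \eqref{variance},
\begin{equation}\label{mu_bound}
[d]_2\le\frac{c}{\sqrt n},\qquad
c=2\norm{A^{-1}}\,\big([V]_2+2[G]_2\,|\mu_0|\big).
\end{equation}
Squaring gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Sigma_main}]
Let $Z=VV^H-\sigma^2G$ and $U=|G||V|$. By \eqref{V} and independence,
$\E[VV^H\mid P]=G\Sigma_0G+\sigma^2G$, so $\E Z=L\Sigma_0$. Substituting
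$P_s^H(I_s-P_s\mu_n)=V_s-G_sd$ into \eqref{cov_system} gives
\[
B_n=(\bar Z-W-W^H)+L_n(dd^H),\qquad
W=\frac1n\sum_{s=1}^nG_s\,d\,V_s^H,\qquad |W|\le|d|\,\bar U.
\]
Apply $L_n^\sharp$. Since $L_n^\sharp L_n$ is either the identity or zero, the
term $L_n(dd^H)$ contributes at most $|d|^2$ in norm. For the other term use
Lemma~\ref{lem} with $y=\bar Z-W-W^H$ and $x=\Sigma_0$. For every data set we
obtain
\begin{equation}\label{pathwise}
|\Sigma_n-\Sigma_0|\le|d|^2+2\norm{L^{-1}}\,
\Big(|\bar Z-\E Z|+2|d|\,\bar U+|L_n-L|\,|\Sigma_0|\Big).
\end{equation}

Now take expectations. We have $\E|d|^2\le c^2/n$ by \eqref{mu_bound}, and
$\E\big(|d|\,\bar U\big)\le[d]_2[\bar U]_2\le c\,[U]_2/\sqrt n$ by
Cauchy--Schwarz. The remaining two terms are covered by \eqref{variance}, since
$L_n$ averages copies of the operator $\Sigma\mapsto G\Sigma G$. This operator
has mean $L$ and entries $G_{ik}G_{lj}$, so its Euclidean norm is $|G|^2$.
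Therefore
\begin{equation}\label{Sigma_bound}
\E|\Sigma_n-\Sigma_0|\le\frac{c^2}{n}+\frac{2\norm{L^{-1}}}{\sqrt n}\,
\Big([Z]_2+2c\,[U]_2+[G]_4^2\,|\Sigma_0|\Big).
\end{equation}
The constants are finite, because $[Z]_2\le[V]_4^2+\sigma^2[G]_2$ and
$[U]_2\le[G]_4[V]_4$.
\end{proof}

\begin{remark}
The fourth moments of $X$ and $E$ are needed only for the rate. Without them,
$Z$ is still integrable, and $U\le|P|^4|X-\mu_0|+|P|^3|E|$ is still square
integrable. Then $\E|\bar Z-\E Z|\to0$ by the law of large numbers in $L^1$,
and the other terms of \eqref{pathwise} are bounded as before. So if
$\E|P|^8<\infty$ and $A,L$ are invertible, then $\E|\Sigma_n-\Sigma_0|\to0$ for
every signal and noise allowed in Problem~\ref{prob}.
\end{remark}

\end{document}
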